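# Sharp limits for the projection of a histogram on a density model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a mixture of exactly $k^*$ Gaussian densities on $\mathbb R^d$. Estimate it by the mixture of $k^*$ Gaussians whose probabilities on a cubic partition of side $h_n$ are closest in $L_1$ to the empirical ones, where $h_n\to0$ and $nh_n^d\to\infty$. Biau, Cadre, Devroye and Györfi asked whether such a projection can replace the minimum distance estimate. We show that its expected $L_1$ error is $\mathrm O(1/\sqrt n)$ if and only if $\liminf nh_n^{2d}>0$. When $nh_n^{2d}\to0$, the error is asymptotic to $c(f)/(nh_n^d)$ with an explicit $c(f)>0$. In the Pareto family, no width $n^{-\delta}$, $0<\delta<1$, gives the rate $1/\sqrt n$ at every density. Finally, we construct a weakly compact model whose Yatracos class has Vapnik-Chervonenkis dimension at most 3, and on which every almost everywhere continuous estimate is arbitrarily slow at some density.

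AMS Classification: 62G07, 62F12.
Key words and phrases: Histogram, minimum distance estimate, mixture densities, lower bounds, finite precision, Vapnik-Chervonenkis dimension.

# 1 Introduction

Let $\mathcal G$ be a class of densities on $\mathbb R^d$, and let $X_1,\dots,X_n$ be an i.i.d. sample from $f\in\mathcal G$, with empirical measure $\mu_n$. Write $\|\cdot\|$ for the $L_1$ norm. The *Yatracos dimension* $V$ of $\mathcal G$ is the Vapnik-Chervonenkis dimension of the sets $\{g_1\ge g_2\}$, $g_1,g_2\in\mathcal G$. The minimum distance estimate fits the probabilities of these sets, and its expected $L_1$ error is $\mathrm O(\sqrt{V/n})$ (Devroye and Lugosi [9]).

For nested, weakly closed models $\mathcal F_k$, Biau, Cadre, Devroye and Györfi [3] showed that the least $k^*$ with $f\in\mathcal F_{k^*}$ can be found from cell counts alone. They use a cubic partition $\mathcal P_n$ of side $h_n=n^{-\delta}$, $0<\delta<1/d$, and the criterion
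$$L_n(g)=\sum_{A\in\mathcal P_n}\Big|\int_Ag-\mu_n(A)\Big|.$$
Their selected index $K_n$ satisfies $\mathbf P\{K_n\ne k^*\}\le\exp(-\kappa n^{d\delta})$ for some $\kappa>0$ and all large $n$. To estimate $f$ at the rate $1/\sqrt n$, they then return to the Yatracos sets. Their Remark 2 asks whether the minimizer of $L_n$ would do instead. It gives a positive result for a fixed partition, assuming compact support and an invertibility condition.

We answer the question for shrinking partitions.

- For Gaussian mixtures, the main example of [3], the projection has the rate $1/\sqrt n$ exactly when $\delta\le1/(2d)$.
- For the Pareto family, a one-parameter exponential family, every $\delta\in(0,1)$ fails at some density.
- Under the general hypotheses of [3], no function of the cell counts can be guaranteed any rate, however fine the partition.

Fitting a model to a nonparametric density estimate is an old idea; see Beran [2] and Cao, Cuevas and Fraiman [5]. Tamura and Boos [14] met a bias term in the multivariate Hellinger version. The closest precedent for our first result is Humphrey, Liu and Buote [10], who observed that $\chi^2$ fits to Poisson counts become significantly biased when the number of bins reaches the square root of the total count. The criterion $L_n$ is not smooth and involves infinitely many cells. Its bias depends on the fractional parts of the expected counts, which we control by exponential sums.

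Arbitrarily slow convergence over large classes is due to Devroye [7]. Our last example exhibits it within a class that has a uniform $1/\sqrt n$ rate, for all almost everywhere continuous estimates. Related restrictions on procedures are studied by Ackerman et al. [1] for classification and by Boeken et al. [4] for tests.

Section 2 treats the projection, and Section 3 treats general estimates of finite precision. The proofs are in Section 4.

# 2 The projection estimate

In this section, $\mathcal P_n$ is a cubic partition of side $h=h_n$, with
$$h\to0\quad\text{and}\quad m:=nh^d\to\infty.\tag{1}$$
A *projection estimate* on $\mathcal G$ is any measurable choice of $\tilde f_n\in\mathcal G$ with
$$L_n(\tilde f_n)\le\inf_{g\in\mathcal G}L_n(g)+\frac1n.$$

First let $\mathcal F_k$ be the class of all mixtures of $k$ Gaussian densities on $\mathbb R^d$, with no restriction on weights, means or covariances. If $f$ has complexity $k^*$, let $\dot f(x)$ be the gradient of $f(x)$ in the free parameters of $\mathcal F_{k^*}$, and put
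$$J=\int\frac{\dot f\dot f^{\,T}}{\sqrt f},\qquad v=\int\frac{\dot f}{\sqrt f}.$$

**Theorem 1.** *Let $f$ be a Gaussian mixture of complexity $k^*$, and let $\tilde f_n$ be a projection estimate on $\mathcal F_{k^*}$. Under (1),*
$$\mathbf E\|\tilde f_n-f\|=\mathrm O\Big(\frac1{\sqrt n}+\frac1{nh^d}\Big).\tag{2}$$
*If in addition $nh^{2d}\to0$, then*
$$nh^d\,\mathbf E\|\tilde f_n-f\|\to c(f):=\frac16\big\|\dot f^{\,T}J^{-1}v\big\|>0.\tag{3}$$
*Consequently, the expected error is $\mathrm O(1/\sqrt n)$ if and only if $\liminf nh^{2d}>0$.*

For a univariate normal density with standard deviation $s$, the integrals give $c(f)=2s/\sqrt{3e}$. Informally, an $L_1$ fit aims at the medians of the counts, and these lie on average $1/6$ below the means.

Errors are bounded by 2, and $\mathbf P\{K_n\neq k^*\}$ decays faster than any power of $n$. Selecting the complexity therefore changes nothing.

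**Corollary 1.** *Let $f$ be a finite Gaussian mixture, let $h=n^{-\delta}$ with $0<\delta<1/d$, and let $K_n$ be the estimate of [3]. The projection on $\mathcal F_{K_n}$ has expected error $\mathrm O(1/\sqrt n)$ if $\delta\le1/(2d)$, and $(c(f)+\mathrm o(1))\,n^{d\delta-1}$ otherwise.*

In particular, the usual histogram width $n^{-1/(d+2)}$ gives the parametric rate in dimensions one and two only.

With heavier tails, the nearly empty cells dominate the bias. Consider the Pareto family
$$f_\theta(x)=\theta x^{-1-\theta}\mathbf 1_{\{x\ge1\}},\qquad\theta>0.$$
It is weakly closed among densities. On $[1,\infty)$ its Yatracos sets are traces of half-lines, so $V\le2$. It thus meets the hypotheses of [3].

**Theorem 2.** *Let $f=f_\theta$ with $0<\theta<1$, and let $\tilde f_n$ be a projection estimate on the Pareto family. Assume (1), and put*
$$\rho_n=m^{-\frac{1+3\theta}{2+2\theta}}\log m.$$
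*Then $\mathbf E\|\tilde f_n-f\|=\mathrm O(1/\sqrt n+\rho_n)$. If $\sqrt n\rho_n\to\infty$, then $\mathbf E\|\tilde f_n-f\|/\rho_n$ has a finite positive limit. In particular, for $h=n^{-\delta}$ with $0<\delta<1$, the expected error is $\mathrm O(1/\sqrt n)$ if and only if*
$$\delta<\frac{2\theta}{1+3\theta}.$$

This threshold tends to zero with $\theta$, so no $\delta$ serves the whole family.

# 3 Estimates of finite precision

One might hope to repair the projection by changing the criterion or refining the partition. In the generality of [3], this is impossible.

View an estimate $\hat f_n$ as a measurable map from samples to densities, with the $L_1$ metric. Call it *almost everywhere continuous* if, for each $n$, it is continuous at Lebesgue almost every sample. Every function of the cell counts of a cubic partition has this property. So does every procedure that reads binary digits of the observations and stops for almost every sample, even if the number of digits depends on the data. The estimate need not take its values in the model.

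**Theorem 3.** *There is a weakly compact class $\mathcal G$ of densities on $[0,1]$, of Yatracos dimension at most 3, with the following property. For every almost everywhere continuous estimate $\hat f_n$ and every sequence $a_n\to0$ in $(0,2)$, some $f\in\mathcal G$ satisfies*
$$\mathbf E\|\hat f_n-f\|\ge a_n\quad\text{for all }n\ge1.$$

On this same class, the minimum distance estimate has expected error $\mathrm O(1/\sqrt n)$ uniformly. The next result identifies the obstruction among weakly compact models.

**Theorem 4.** *Let $\mathcal G$ be a weakly compact class of densities on $\mathbb R^d$ with finite Yatracos dimension. The following are equivalent.*

*(i) $\mathcal G$ is a countable union of totally bounded subsets of $L_1$.*

*(ii) For some positive $a_n\to0$, some almost everywhere continuous estimate has expected error $\mathrm O(a_n)$ at each $f\in\mathcal G$.*

*(iii) For some widths $h_n$, not required to satisfy (1), some function of the cell counts has expected error $\mathrm O(1/\sqrt n)$ at each $f\in\mathcal G$.*

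On such a model, therefore, cell counts give either the parametric rate or no rate at all.

# 4 Proofs

The letters $c,C$ denote positive constants that may depend on $f$ and the model, and may change from line to line. In Sections 4.1–4.4, (1) holds and $n$ is large.

## 4.1 A general expansion

Call $\mathcal G$ *regular at $f$* if $f$ is bounded and the following conditions hold. They involve a function $\dot f:\mathbb R^d\to\mathbb R^p$ and a continuous one-to-one map $t\mapsto g_t\in\mathcal G$, defined near $0\in\mathbb R^p$.

- (R1) $\|g_t-f-t\cdot\dot f\|\le C|t|^2$.
- (R2) $\dot f$ vanishes where $f$ does, $\int|\dot f|^2/f<\infty$, and the coordinates of $\dot f$ are linearly independent in $L_1$.
- (R3) Any sequence in $\mathcal G$ converging weakly to $f$ is eventually of the form $g_{t_j}$ with $t_j\to0$.

The matrix $J=\int\dot f\dot f^{\,T}/\sqrt f$ is then finite and positive definite.

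Let $\pi_n$ denote averaging over the cells of $\mathcal P_n$. For integrable $g$, we have $\pi_ng\to g$ in $L_1$ and almost everywhere. Cells of probability zero are omitted from the integrals below. The count $N_n(x)$ of the cell containing $x$ is binomial, with mean and variance
$$\lambda_n(x)=m\,\pi_nf(x),\qquad\sigma_n^2(x)=\lambda_n(x)\big(1-\lambda_n(x)/n\big)\ge\lambda_n(x)/2.$$
With $\Phi$ the standard normal distribution function, put
$$e_n(x,s)=2\mathbf P\{N_n(x)\le\lambda_n(x)+s\}-2\Phi\big(s/\sigma_n(x)\big).$$
The Berry-Esseen inequality gives
$$|e_n(x,s)|\le C\min\big(1,\lambda_n(x)^{-1/2}\big).\tag{4}$$
Finally, set $q_t=\pi_n(t\cdot\dot f)$ and
$$R_n(t)=\int q_t(x)\int_0^1e_n\big(x,y\,m\,q_t(x)\big)\,\mathrm dy\,\mathrm dx.$$

**Proposition 1.** *Let $\mathcal G$ be regular at $f$. Let $\varepsilon_n\to0$ be positive numbers with*
$$\int|\pi_n\dot f|\min(1,\lambda_n^{-1/2})=\mathrm O(\varepsilon_n),\tag{5}$$
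*and put $r_n=\varepsilon_n/\sqrt m$. Then*
$$\mathbf P\{\|\tilde f_n-f\|>x\}\le\frac C{nx^2}\quad\text{for all }x\ge Cr_n,\tag{6}$$
*and hence $\mathbf E\|\tilde f_n-f\|=\mathrm O(r_n+1/\sqrt n)$. Suppose moreover that $\sqrt n\,r_n\to\infty$ and that, for some $b\in\mathbb R^p$,*
$$\frac{R_n(r_nu)}{r_n\varepsilon_n}\to b\cdot u\quad\text{for every }u\in\mathbb R^p.\tag{7}$$
*Then $r_n^{-1}\mathbf E\|\tilde f_n-f\|\to\sqrt{\pi/2}\,\|\dot f^{\,T}J^{-1}b\|$.*

*Proof.* We localize the estimate as in [3], and then use the convexity method of Pollard [12].

Step 1 (localization). Fix a small $\rho_0>0$. There is an $\eta>0$ such that, for large $n$, every $g\in\mathcal G$ with $\|\pi_ng-\pi_nf\|\le\eta$ equals $g_t$ for some $|t|<\rho_0$. Otherwise there would be $n_j\to\infty$ and densities $g^{(j)}\in\mathcal G$, not of this form, with $\|\pi_{n_j}g^{(j)}-f\|\to0$. Cell averaging moves mass by at most $h\sqrt d$. Hence $g^{(j)}\to f$ weakly, contradicting (R3).

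Now $\|\pi_n\tilde f_n-\pi_nf\|\le2L_n(f)+1/n$. Consistency of the histogram [8] gives $\mathbf EL_n(f)\to0$, and the Efron-Stein inequality gives $\operatorname{Var}L_n(f)\le C/n$. Outside an event of probability $\mathrm O(1/n)$, therefore, $\tilde f_n=g_{\hat t}$ with $|\hat t|<\rho_0$. Events involving $\hat t$ are understood to exclude this exceptional event.

Step 2 (the mean of the linearized criterion). For $t\in\mathbb R^p$, define
$$D_n(t)=L_n(f+t\cdot\dot f)-L_n(f).$$
This function is convex and vanishes at $0$. By (R1), for small $t$,
$$|L_n(g_t)-L_n(f)-D_n(t)|\le C|t|^2.\tag{8}$$
For any integrable random variable $N$,
$$\mathbf E\{|\lambda+a-N|-|\lambda-N|\}=a\int_0^1\big(2\mathbf P\{N\le\lambda+ya\}-1\big)\,\mathrm dy.$$
Apply this to each cell, and write $\psi=2\Phi-1$. We obtain $\mathbf ED_n=Q_n+R_n$, where
$$Q_n(t)=\int q_t\int_0^1\psi(y\,m\,q_t/\sigma_n)\,\mathrm dy\,\mathrm dx.$$
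Put $w(\rho)=\rho\min(1,\sqrt m\rho)$. We claim that
$$c\,w(|t|)\le Q_n(t)\le C\,w(|t|),\qquad|R_n(t)|\le C\varepsilon_n|t|.\tag{9}$$

The bound on $R_n$ follows from (4) and (5). For $Q_n$, note that $\psi(z)$ has the sign of $z$ and $|\psi(z)|\asymp\min(1,|z|)$. By the Cauchy-Schwarz inequality,
$$q_t^2\le|t|^2\,\pi_nf\cdot\pi_n\big(|\dot f|^2/f\big).\tag{10}$$
Since $f$ is bounded, this gives $m\int q_t^2/\sigma_n\le C\sqrt m|t|^2$. Together with $\int|q_t|\le C|t|$, it proves the upper bound.

For the lower bound, write $t=|t|u$. Since $\sigma_n\le C\sqrt m$,
$$Q_n(t)\ge c\,w(|t|)\int\min(|q_u|,q_u^2).$$
The function $z\mapsto\min(|z|,z^2)$ is Lipschitz. The last integral therefore converges, uniformly over unit vectors $u$, to the same integral with $u\cdot\dot f$ in place of $q_u$. By (R2) and compactness, this limit is bounded away from zero. This proves (9).

Step 3 (the variance). Let $a_A=\int_At\cdot\dot f$. The contribution of cell $A$ to $D_n(t)$ is a function of its count, bounded by $|a_A|$ in absolute value. It is nonincreasing if $a_A\ge0$ and nondecreasing otherwise. Multinomial counts are negatively associated [11], so two contributions of the same type have nonpositive covariance. Splitting the sum by type and using (10),
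$$\operatorname{Var}D_n(t)\le2\sum_Aa_A^2=2h^d\int q_t^2\le Cm|t|^2/n.$$
Changing one observation changes $D_n(t)$ by at most $4/n$, so the variance is also at most $C/n$. Thus
$$\operatorname{Var}D_n(t)\le C\min(1,m|t|^2)/n.\tag{11}$$

Step 4 (proof of (6)). Let $\max(C_0r_n,n^{-1/2})\le\rho\le\rho_0$, with $C_0$ large, and put $Y(u)=D_n(\rho u)/w(\rho)$. We have
$$\varepsilon_n\rho/w(\rho)\le\max(\varepsilon_n,1/C_0).$$
By (9) and (11), there are constants $c_1,C_1>0$, independent of $n$, $\rho$ and $\rho_0$, such that

- $\mathbf EY(u)\ge3c_1$ on the shell $1\le|u|\le2$;
- $\mathbf EY(u)\le C_1$ and $\operatorname{Var}Y(u)\le C/(n\rho^2)$ on the cube $[-3,3]^p$.

Fix a finite $c_1/(4C_1)$-net of the shell. By Chebyshev's inequality, outside an event of probability at most $C/(n\rho^2)$, we have $Y\ge2c_1$ on the net and $Y\le2C_1$ at the vertices of the cube. Convexity, $Y(0)=0$ and the symmetry of the cube then give $|Y|\le2C_1$ on the whole cube. Hence $Y$ is $4C_1$-Lipschitz on $\{|u|\le2\}$, and $Y\ge c_1$ throughout the shell.

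If $\rho\le|\hat t|\le2\rho$, however, (8) and the definition of $\tilde f_n$ give
$$Y(\hat t/\rho)\le\frac{C\rho^2+1/n}{w(\rho)}\le C\max(\rho_0,m^{-1/2})<c_1,$$
provided $\rho_0$ was chosen small enough. Thus $\mathbf P\{\rho\le|\hat t|\le2\rho\}\le C/(n\rho^2)$. Summing over dyadic shells,
$$\mathbf P\{|\hat t|\ge\rho\}\le\frac C{n\rho^2}\quad\text{for all }\rho\ge C_0r_n,$$
the bound being trivial for $\rho<n^{-1/2}$. Since $\|g_t-f\|\le C|t|$ and all errors are at most 2, Step 1 now yields (6).

Step 5 (the limit). Assume (7) and $\sqrt n\,r_n\to\infty$. Let $Z_n(u)=D_n(r_nu)/(r_n\varepsilon_n)$, and note that $r_n\varepsilon_n=\sqrt m\,r_n^2$. We have
$$\frac{Q_n(r_nu)}{r_n\varepsilon_n}=\int\frac{q_u}{\varepsilon_n}\int_0^1\psi\Big(\frac{y\,\varepsilon_n\sqrt m\,q_u}{\sigma_n}\Big)\mathrm dy\,\mathrm dx\to\frac{u^TJu}{\sqrt{2\pi}}.$$
Indeed, $\psi'(0)=\sqrt{2/\pi}$, and by (10) the integrand is dominated by $C|u|^2\pi_n(|\dot f|^2/f)$, which converges in $L_1$ and almost everywhere. By (11), $\operatorname{Var}Z_n(u)\to0$. Therefore, in probability,
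$$Z_n(u)\to Z(u):=\frac{u^TJu}{\sqrt{2\pi}}+b\cdot u.$$

Pointwise convergence in probability of convex functions is uniform on compact sets [12]. The unique minimizer of $Z$ is $u^*=-\sqrt{\pi/2}\,J^{-1}b$. By Step 4, $\hat u=\hat t/r_n$ satisfies $|\hat u|\le C_0$ with probability tending to one. On that event, (8) gives
$$Z_n(\hat u)\le Z_n(u^*)+\frac{Cr_n^2+1/n}{\sqrt m\,r_n^2}=Z_n(u^*)+\mathrm o(1).$$
Hence $\hat u\to u^*$ in probability. By (R1), $r_n^{-1}\|\tilde f_n-f\|\to\|u^*\cdot\dot f\|$ in probability. These variables are uniformly integrable by (6). ■

## 4.2 Proof of Theorem 1

Step 1 (regularity). Let $\phi_i$ be finitely many distinct Gaussian densities, with means $a_i$ and covariances $\Sigma_i$. For polynomials $P_i$,
$$\sum_iP_i\phi_i\equiv0\quad\text{implies that every }P_i\equiv0.\tag{12}$$
To see this, choose $z\in\mathbb R^d$ such that the pairs $(z^T\Sigma_i^{-1}z,\,z^T\Sigma_i^{-1}a_i)$ are distinct and $P_i(z)\ne0$ for each nonzero $P_i$. Almost every $z$ will do. If some $P_i$ is nonzero, then along $x=sz$, $s\to\infty$, one nonzero term dominates all the others.

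Write $f=\sum_{i\le k^*}\alpha_i\phi_i$. By minimality of $k^*$, the weights are positive and the components are distinct. Let $t$ be the increment of the free parameters. The map $t\mapsto g_t$ is locally one-to-one by (12), and Taylor's formula gives (R1). Also, $|\dot f(x)|\le C(1+|x|^2)f(x)$.

A directional derivative $u\cdot\dot f$ has the form $\sum_iP_i\phi_i$ with $\deg P_i\le2$. The quadratic, linear and constant terms of $P_i$ determine, in turn, the increments of $\Sigma_i$, $a_i$ and $\alpha_i$. Thus (12) gives (R2).

For (R3), take a sequence in $\mathcal F_{k^*}$ converging weakly to $f$. Any subsequence has a further subsequence along which the weights converge. The components with positive limiting weight are tight, so we may assume that their means and covariances converge too. No limiting covariance is singular, because $f$ is a density. By (12), the limiting mixture has the same $k^*$ components and weights as $f$, up to order. This proves (R3).

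Step 2 (the upper bound). The bound on $\dot f$ gives
$$|\pi_n\dot f(x)|/\sqrt{\pi_nf(x)}\le Ce^{-c|x|^2}.\tag{13}$$
So (5) holds with $\varepsilon_n=m^{-1/2}$ and $r_n=1/m$. Proposition 1 yields (2).

Step 3 (the bias). Suppose that $nh^{2d}\to0$, which means that $\sqrt n\,r_n\to\infty$. Let $\omega(y)=\frac12-(y-\lfloor y\rfloor)$. We use the following expansion (Uspensky [16], Chapter VII). If $N$ is binomial $(n,\alpha)$ with variance $\sigma^2\ge25$, and $z=(y-n\alpha)/\sigma$, then
$$\mathbf P\{N\le y\}=\Phi(z)+\frac{\Phi'(z)}\sigma\Big[\frac{(1-2\alpha)(1-z^2)}6+\omega(y)\Big]+\mathrm O(\sigma^{-2}),$$
with an absolute constant. For fixed $x$, and uniformly over bounded $s$, this gives
$$\sqrt m\,e_n(x,s)=\sqrt{\frac2{\pi f(x)}}\Big[\frac16+\omega(\lambda_n(x)+s)\Big]+\mathrm o(1).$$
The function $\Omega(y)=\int_0^y\omega$ is Lipschitz and has period one. By (4), (13) and dominated convergence,
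$$\frac{R_n(r_nu)}{r_n\varepsilon_n}=\sqrt{\frac2\pi}\left[\frac{u\cdot v}6+\int\frac{\Omega(\lambda_n+u\cdot\dot f)-\Omega(\lambda_n)}{\sqrt f}\right]+\mathrm o(1).\tag{14}$$
In Section 4.3 we prove that, for every integrable $G$ and every integer $l\ne0$,
$$\int G\,e^{2\pi il\lambda_n}\to0.\tag{15}$$

This implies that the integral in (14) tends to zero. Its integrand is dominated by the integrable function $|u\cdot\dot f|/\sqrt f$, so it suffices to integrate over a fixed ball $B$. Approximate $\Omega$ uniformly by a trigonometric polynomial. The constant term cancels. Each other term is covered by (15) with $G=\mathbf 1_Bf^{-1/2}(e^{2\pi il\,u\cdot\dot f}-1)$.

Hence (7) holds with $b=\sqrt{2/\pi}\,v/6$, and Proposition 1 gives the limit in (3).

Step 4 (the limit is positive). For $s$ near 1, the dilation $s^{-d}f(\cdot/s)$ equals $g_{t(s)}$ for a smooth curve with $t(1)=0$. Differentiating the identity $\int\sqrt{g_{t(s)}}=s^{d/2}\int\sqrt f$ at $s=1$ gives
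$$t'(1)\cdot v=d\int\sqrt f>0.$$
Thus $v\ne0$, and $c(f)>0$ by (R2). The last assertion of the theorem follows from (2) and from (3), whose proof applies equally along a subsequence. ■

## 4.3 Proof of (15)

We use van der Corput's derivative tests ([15], Theorems 5.9, 5.11 and 5.13). Let $k\ge2$, $M\ge1$ and $\gamma=1/(2^k-2)$. If a smooth real function $\varphi$ satisfies $c\Lambda\le|\varphi^{(k)}|\le C\Lambda$ on $[0,M]$, then
$$\frac1M\Big|\sum_{0<j\le M}e^{2\pi i\varphi(j)}\Big|\le C'\big(\Lambda^\gamma+M^{-2^{2-k}}\Lambda^{-\gamma}\big)\le C'\big(\Lambda^\gamma+(M^2\Lambda)^{-\gamma}\big),\tag{16}$$
where $C'$ depends only on $k$, $c$ and $C$.

Each derivative $\partial_1^kf$ is analytic. It is not identically zero, since $f$ is not a polynomial in $x_1$. The open set on which $\partial_1^kf\ne0$ for all $2\le k\le d+1$ therefore has full measure. By approximation in $L_1$, it suffices to prove (15) for $G=\mathbf 1_B$, where $B$ is a closed box in this set.

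The cells meeting the boundary of $B$ contribute $\mathrm O(h)$. The remaining cells in $B$ form $\mathrm O(h^{1-d})$ rows parallel to the first axis, each with $M+1\asymp1/h$ cells. On the $j$th cell of a row with initial corner $z$, the value of $l\lambda_n$ is
$$\varphi(j)=lm\int_{[0,1]^d}f(z+jhe_1+hy)\,\mathrm dy.$$
Uniformly over rows, $|\varphi^{(k)}|\asymp mh^k$ on $[0,M]$ for $2\le k\le d+1$.

Choose the least $k\ge2$ for which $\Lambda:=mh^k\le\sqrt h$. Since $mh^d=nh^{2d}\to0$, we have $k\le d+1$. If $k=2$, then $M^2\Lambda\asymp m$. If $k>2$, minimality gives $\Lambda>h^{3/2}$, so $M^2\Lambda\ge c/\sqrt h$. In both cases, $\Lambda\to0$ and $M^2\Lambda\to\infty$. By (16), every row sum is $\mathrm o(1/h)$, uniformly over rows. Multiplying by $h^d$ and summing over the rows proves (15). ■

## 4.4 Proof of Theorem 2

Take $g_t=f_{\theta+t}$ and $\dot f(x)=(1/\theta-\log x)f(x)$. Conditions (R1) and (R2) are immediate. Condition (R3) holds because $\int_2^\infty f_\theta=2^{-\theta}$. Put
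$$\xi=m^{1/(1+\theta)},\qquad\varepsilon_n=\xi^{-\theta}\log\xi,\qquad\ell(z)=\theta z^{-1-\theta}.$$
Then $r_n=\rho_n/(1+\theta)$.

On $x<2$ we have $|\pi_n\dot f|\le C\pi_nf$, so this region contributes $\mathrm O(m^{-1/2})=\mathrm o(\varepsilon_n)$ to (5). For $x=\xi z\ge2$,
$$\lambda_n(x)\asymp\ell(z),\qquad\frac{m|\pi_n\dot f(x)|}{\log\xi}\le C(1+|\log z|)\,\ell(z).$$
Substitute $x=\xi z$ in (5) and divide by $\varepsilon_n$. The integrand on this region is then dominated by
$$C(1+|\log z|)\min\big(\ell(z),\sqrt{\ell(z)}\big).$$
This is integrable on $(0,\infty)$ because $0<\theta<1$. Thus (5) holds, and the upper bound follows.

Now fix $z>0$. We have $\lambda_n(\xi z)\to\ell(z)$ and $m\pi_n\dot f(\xi z)/\log\xi\to-\ell(z)$. Also, $mq_{r_nu}(\xi z)=\mathrm O(r_n\log\xi)\to0$. Define
$$\beta(y)=2\mathbf P\{\mathrm{Poisson}(y)\le y\}-1.$$
By the Poisson limit theorem, the factor $e_n$ in $R_n(r_nu)$ tends to $\beta(\ell(z))$ whenever $\ell(z)$ is not an integer. Dominated convergence gives (7), with the absolutely convergent integral
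$$b=-\int_0^\infty\ell(z)\beta(\ell(z))\,\mathrm dz=-\frac{\theta^{1/(1+\theta)}}{1+\theta}\int_0^\infty\beta(y)\,y^{-1/(1+\theta)}\,\mathrm dy.$$

It remains to show that $b\ne0$. For an integer $j\ge0$ and $y\in[j,j+1)$, we have $\beta(y)=2\mathbf P\{\Gamma_{j+1}>y\}-1$, where $\Gamma_{j+1}$ has density $y^je^{-y}/j!$. This density decreases for $y\ge j$, so $\beta$ is decreasing and convex on $[j,j+1)$. The median of $\Gamma_{j+1}$ exceeds $j+2/3$ (Chen and Rubin [6]). By Jensen's inequality,
$$\int_j^{j+1}\beta\ge\beta(j+1/2)>0.$$
Chebyshev's integral inequality for two decreasing functions now gives
$$\int_j^{j+1}\beta(y)\,y^{-1/(1+\theta)}\,\mathrm dy\ge\int_j^{j+1}\beta(y)\,\mathrm dy\int_j^{j+1}y^{-1/(1+\theta)}\,\mathrm dy>0.$$
Hence $b<0$, and Proposition 1 gives the positive limit.

Finally, let $m=n^{1-\delta}$. Then $\sqrt n\rho_n$ tends to zero if $\delta<2\theta/(1+3\theta)$, and to infinity otherwise. ■

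## 4.5 Proof of Theorem 3

For an almost everywhere continuous estimate, let $T_ng$ be the expectation of $\hat f_n$ under sampling from $g$. This is a density. For fixed $n$ and densities $g_j,g$,
$$g_j\to g\text{ weakly}\quad\text{implies}\quad\|T_ng_j-T_ng\|\to0.\tag{17}$$
Indeed, by Skorokhod's theorem the samples can be coupled so that they converge almost surely. The limiting sample has a density, so it is almost surely a continuity point of $\hat f_n$. Bounded convergence gives (17). Also, by Jensen's inequality,
$$\mathbf E\|\hat f_n-f\|\ge\|T_nf-f\|.\tag{18}$$

We build $\mathcal G$ on an infinitely branching tree. The design resembles Lebesgue's example of a function of the first Baire class that is not piecewise continuous (see Solecki [13]).

Step 1 (the sets). A *word* is a finite or infinite sequence of positive integers. For a finite word $s$, let $\nu(s)$ be the sum of its entries, and let $si$ be $s$ followed by $i$. We construct Borel sets $S_s$ of positive measure, with uniform densities $u_s$, starting from $S_\emptyset=[0,1]$. They will have two properties.

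(a) The sets $S_{s1},S_{s2},\dots$ are disjoint subsets of $S_s$, and $\operatorname{vol}S_{si}\le4^{-i}\operatorname{vol}S_s$.

(b) The densities $u_{si}$ and $u_s$ give equal mass to each dyadic interval of length $2^{-\nu(si)}$.

Given $S_s$, enumerate as $(i_k,I_k)$, $k\ge1$, all pairs $(i,I)$ where $I$ is dyadic of length $2^{-\nu(si)}$ and $\operatorname{vol}(I\cap S_s)>0$. Choose sets $B_k\subset I_k\cap S_s$ of positive measure with $\operatorname{vol}B_{k+1}\le\frac13\operatorname{vol}B_k$. The sets $B_k'=B_k\setminus\bigcup_{l>k}B_l$ are disjoint and have positive measure.

For each $i$, only finitely many $k$ have $i_k=i$. So there is a $c_i\in(0,4^{-i}]$ such that each of the corresponding sets $B_k'$ contains a subset of measure $c_i\operatorname{vol}(I_k\cap S_s)$. Let $S_{si}$ be the union of these subsets. Then (a) and (b) hold.

By (a), the points lying in infinitely many $S_s$ form a null set. Delete it from all the sets.

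Step 2 (the model). For a word $\tau$, let $\tau|j$ be its first $j$ entries, or $\tau$ itself if it is shorter. Let $\mathcal G$ consist of the densities
$$f_\tau=\sum_{j\ge1}2^{-j}u_{\tau|j}.$$
If $\tau$ extends $si$, then by (b), $f_\tau$ and $f_s$ give equal mass to all dyadic intervals of length $2^{-i}$. Therefore
$$f_{\tau_k}\to f_s\text{ weakly whenever }\tau_k\text{ extends }si_k\text{ and }i_k\to\infty.\tag{19}$$

To prove weak compactness, take a sequence of words, and consider the tree of finite words that are prefixes of infinitely many of its terms. If this tree has an infinite branch $\tau$, a subsequence of the densities converges to $f_\tau$ in $L_1$. Otherwise the tree has a leaf $s$, and by (19) a subsequence converges weakly to $f_s$.

Step 3 (the dimension). By complementation, it suffices to consider the sets $\{f_\tau>f_{\tau'}\}$. Let $\tau\ne\tau'$ have longest common prefix $s$, of length $j$.

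If $\tau$ and $\tau'$ extend $si$ and $si'$ respectively, the set is $S_{si}$. If $\tau$ extends $si$ and $\tau'=s$, then on $S_{si}$,
$$f_\tau-f_s\ge2^{-j-1}u_{si}-2^{-j}u_s>0.$$
The difference is negative on $S_s\setminus S_{si}$ and zero elsewhere. Every nonempty set under consideration is thus of the form $S_{si}$ or $S_s\setminus S_{si}$.

Fix four points. The traces of the sets $S_s$ on them are nested or disjoint. So at most one trace has three points, and two distinct two-point traces must be complementary. A pair cut out by our sets is a two-point trace, the complement of one, or a subset of the three-point trace. This allows at most $2+3=5$ of the six pairs. Hence $V\le3$.

Step 4 (the lower bound). The finite sets
$$\mathcal N_j=\{n:2^{-j}\le a_n<2^{1-j}\},\qquad j\ge0,$$
partition the positive integers. We choose an infinite word one entry at a time. Suppose its first $j$ entries form $s$.

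For fixed $n$, disjointness gives $\int_{S_{si}}T_nf_s\to0$ as $i\to\infty$. By (17) and (19), we also have $\|T_nf_\tau-T_nf_s\|\to0$, uniformly over all $\tau$ extending $si$. We may therefore choose the next entry $i$ so that
$$\int_{S_{si}}T_nf_\tau\le2^{-j}-\frac{a_n}2\quad\text{for all }n\in\mathcal N_j\text{ and all }\tau\text{ extending }si.$$

Let $f$ be the density of the resulting infinite word. At stage $j$, we have $\int_{S_{si}}f\ge\sum_{l>j}2^{-l}=2^{-j}$. By (18), for every $n\in\mathcal N_j$,
$$\mathbf E\|\hat f_n-f\|\ge2\int_{S_{si}}(f-T_nf)\ge a_n.\qquad■$$

## 4.6 Proof of Theorem 4

Clearly (iii) implies (ii).

Assume (ii). By (18), $\mathcal G$ is the union, over integers $M$, of the sets
$$\mathcal G_M=\{f\in\mathcal G:\|T_nf-f\|\le Ma_n\text{ for all }n\}.$$
By (17) and weak compactness, $T_n\mathcal G$ is compact in $L_1$. The set $\mathcal G_M$ lies within distance $Ma_n$ of it for every $n$, and so is totally bounded. This proves (i).

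Assume (i). Cell averaging is a contraction of $L_1$ and converges pointwise to the identity as $h\to0$. The convergence is therefore uniform on totally bounded sets. Choose $h_n$ so that $\|\pi_nf-f\|\le1/\sqrt n$ on the first $n$ sets of the union.

Let $H_n$ be the histogram, let $\mathcal G'$ be a countable $L_1$-dense subset of $\mathcal G$, and let $\mathcal A'$ be its Yatracos class. Put
$$\Delta(g)=\sup_{A\in\mathcal A'}\Big|\int_A(g-H_n)\Big|.$$
Let $\hat f_n$ be the first element of $\mathcal G'$ that minimizes $\Delta$ to within $1/n$. It depends on the cell counts only. By density, $\|g-g'\|=2\sup_{A\in\mathcal A'}|\int_A(g-g')|$ for all $g,g'\in\mathcal G$. Hence
$$\|\hat f_n-f\|\le4\Delta(f)+2/n.$$

Replace each observation, independently, by a uniform point of its cell. This produces an i.i.d. sample from $\pi_nf$. Given the data, the conditional mean of its empirical measure has density $H_n$. Jensen's inequality and the bound $C\sqrt{V/n}$ on the expected uniform deviation over a class of dimension $V$ [9] give
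$$\mathbf E\Delta(f)\le\|\pi_nf-f\|+C\sqrt{V/n}.$$
This proves (iii). ■

# References

[1] Ackerman, N., Asilis, J., Di, J., Freer, C. and Tristan, J.-B. (2021). On computable learning of continuous features, arXiv:2111.14630.

[2] Beran, R. (1977). Minimum Hellinger distance estimates for parametric models, *The Annals of Statistics*, Vol. 5, pp. 445–463.

[3] Biau, G., Cadre, B., Devroye, L. and Györfi, L. (2008). Strongly consistent model selection for densities, *Test*, Vol. 17, pp. 531–545.

[4] Boeken, P., Skapinakis, E., Genin, K. and Mooij, J.M. (2026). Topological criteria for hypothesis testing with finite-precision measurements, arXiv:2601.13946.

[5] Cao, R., Cuevas, A. and Fraiman, R. (1995). Minimum distance density-based estimation, *Computational Statistics and Data Analysis*, Vol. 20, pp. 611–631.

[6] Chen, J. and Rubin, H. (1986). Bounds for the difference between median and mean of gamma and Poisson distributions, *Statistics and Probability Letters*, Vol. 4, pp. 281–283.

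[7] Devroye, L. (1983). On arbitrarily slow rates of global convergence in density estimation, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, Vol. 62, pp. 475–483.

[8] Devroye, L. and Györfi, L. (1985). *Nonparametric Density Estimation: the $L_1$ View*, Wiley, New York.

[9] Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*, Springer, New York.

[10] Humphrey, P.J., Liu, W. and Buote, D.A. (2009). $\chi^2$ and Poissonian data: biases even in the high-count regime and how to avoid them, *The Astrophysical Journal*, Vol. 693, pp. 822–829.

[11] Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications, *The Annals of Statistics*, Vol. 11, pp. 286–295.

[12] Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators, *Econometric Theory*, Vol. 7, pp. 186–199.

[13] Solecki, S. (1998). Decomposing Borel sets and functions and the structure of Baire class 1 functions, *Journal of the American Mathematical Society*, Vol. 11, pp. 521–550.

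[14] Tamura, R.N. and Boos, D.D. (1986). Minimum Hellinger distance estimation for multivariate location and covariance, *Journal of the American Statistical Association*, Vol. 81, pp. 223–229.

[15] Titchmarsh, E.C. (1986). *The Theory of the Riemann Zeta-Function*, 2nd edition, Oxford University Press, Oxford.

[16] Uspensky, J.V. (1937). *Introduction to Mathematical Probability*, McGraw-Hill, New York.
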